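# Sharp Order and Sample Size for Stein Encoders of Polynomial Links in Multi-Modal Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stein-Encoder of Zhang, Xu, Shi and Guo estimates the index in $Y=f(X,\beta^\top Z)+\varepsilon$, where $Z\in\mathbb R^q$ is linear-Gaussian given a nuisance modality $X$. It uses Stein moments of order one or two and requires one of them to be nonzero. We determine the worst-case cost of dropping this requirement when $f$ is a polynomial of degree $d$ in the index. Order $2d$ suffices under finite second moments. For every $d$, we construct a polynomial link with Gaussian nuisance covariates whose Stein moments of lower order vanish for every probe of the response. For $d\ge2$, we then show that statistical query algorithms with polynomially many queries need effective sample size of order at least $(q/\log q)^d$. This holds with full access to $X$, for links of bounded total degree in $O(q)$ Gaussian covariates. Under moment and signal bounds, and with the law of $Z\mid X$ known, a spectral encoder attains this sample size up to logarithms.

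## 1 Introduction

### 1.1 Motivations and Objectives

Zhang et al. (2026) compress a gene expression profile $Z\in\mathbb R^q$ into one score while adjusting for clinical covariates $X\in\mathbb R^p$. Their encoder correlates a probe $T(Y)$ with a first- or second-order Stein kernel of $Z$ given $X$. Under non-degeneracy conditions, their Theorem 4.1 gives identification and their Theorem 4.2 gives the rate $\sqrt{(p+q)/n}$. We ask how far these guarantees can be extended by richer probes, higher orders, or a different algorithm.

For arbitrary links some condition is known to be necessary. Mondelli and Montanari (2019) gave a model that defeats second-order methods. Damian et al. (2024) defined the *generative exponent* $k^*$, the first order at which some probe succeeds. They identified $q^{\max(1,k^*/2)}$ as the computational sample threshold, in the statistical query and low-degree frameworks, and constructed smooth non-polynomial links with any exponent.

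Polynomial links have looked much more favorable. A polynomial of one Gaussian index has $k^*\le2$, whatever its degree. A polynomial of boundedly many indices can be learned from a nearly linear number of samples by iterating second-order methods (Chen and Meka, 2020; Damian, Lee and Bruna, 2025). One might therefore expect similar guarantees when the coefficients of the polynomial depend on an observed nuisance modality. Our objective is to find the order and sample size that this case actually requires.

### 1.2 An Overview of Research Methods and Findings

For links of degree $d\ge2$ in the index, the worst cases compare as follows.

| | No nuisance (known) | With nuisance (this paper) |
|---|---|---|
| Stein order | $2$ | exactly $2d$ |
| Sample size, up to logarithms | $q$ | $q^d$ |

The entry $q^d$ combines a statistical query lower bound with an estimator that assumes moment bounds, a signal bound and a known law of $Z\mid X$. Both lower bounds use standard Gaussian covariates and links that are polynomials in all variables, of total degree depending only on $d$.

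The main difficulty is to cancel $2d-1$ orders for *all* probes with one polynomial of the least possible degree in the index. We let the nuisance control how much of the index enters the link. This attaches a freely chosen positive weight to each even order. We then find two weights that perturb the response law in opposite directions and balance them exactly.

Vanishing moments alone do not make estimation hard, since the iterative methods above can find the relevant nuisance directions and condition on them. Our second step prevents this by generating the relevant nuisance variables from random polynomial features of $X$.

The two lower bounds are the contributions. The bound $2d$ on the order is elementary, and the estimator is the partial trace method of Damian et al. (2024). Both are included to establish sharpness.

**Organization of the Paper.** Section 2 gives the model and Section 3 the construction. Section 4 states the theorems, and Section 5 discusses their scope. Proofs are in the Supplementary Materials below.

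**Notation.** $\mathrm{He}_k$ is the monic Hermite polynomial. $\mathcal H_k=(-1)^k\nabla^k\varphi/\varphi$ is the Stein kernel of the standard Gaussian density $\varphi$. We write $P\phi$ for the mean of $\phi$ under $P$.

## 2 Problem Setup

Let $Y=f(X,\beta^\top Z)+\varepsilon$ and $Z\mid X\sim N(AX,\Sigma)$, with $\beta\neq0$, $\Sigma\succ0$ and $\varepsilon$ independent of $(X,Z)$. Replacing $Z$ by $\Sigma^{-1/2}(Z-AX)$ replaces the link by $f(x,\beta^\top Ax+\|\Sigma^{1/2}\beta\|t)$. This change is invertible and preserves both the degree in $t$ and the total degree. We therefore use the standardized model.

**Assumption 2.1 (Index degree $d$).** $Z\sim N(0,I_q)$, $X$ and $\varepsilon$ are independent, $\|\beta\|=1$, $\mathbb E\varepsilon^2<\infty$, and
$$f(x,t)=\sum_{i=0}^d a_i(x)t^i,\qquad \mathbb Ea_i(X)^2<\infty,\qquad \mathbb Ea_d(X)^2>0 .$$

Write $G=\beta^\top Z$. The Stein moment of order $k$ is
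$$\mathbb E[T(Y)\mathcal H_k(Z)]=c_k(T)\,\beta^{\otimes k},\qquad c_k(T)=\mathbb E[T(Y)\mathrm{He}_k(G)].$$

**Definition 2.1 (Stein order).** The Stein order $k^*$ is the least $k\ge1$ for which $\mathbb E[\mathrm{He}_k(G)\mid Y]$ is not almost surely zero.

Thus $c_k(T)=0$ for $1\le k<k^*$ and every probe for which it is defined. The Stein order is the generative exponent of $(G,Y)$ after $X$ is averaged out.

## 3 Methodology: Links That Hide the Index

For the first two degrees we use
$$f_1(x,t)=x_0t,\qquad f_2(x,t)=x_0(t^2-x_1^2-x_2^2-x_3^2).\tag{1}$$
This section constructs $f_d$ for $d\ge3$.

### 3.1 Hiding the Index: Reweighting Each Order

An *angular vector* $\Theta$ is a finite list of matrices $xx^\top/\|x\|^2$, formed from independent standard Gaussian blocks $x$. We use three properties.

- **(A1)** Its range $\mathcal V$ is a real algebraic subset of a sphere centered at zero. Each factor is defined by $\Pi=\Pi^\top=\Pi^2$ and $\operatorname{tr}\Pi=1$.
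- **(A2)** Sums of diagonal entries give every $\mathrm{Beta}(a,b)$ law with $2a,2b$ positive integers. Such a variable $B$ and its complement $1-B$ are sums of squares of entries, because $\Pi_{ii}=\sum_l\Pi_{il}^2$.
- **(A3)** Let $F$ be a polynomial in $\Theta$, $G$ and further independent Gaussians. Multiplying it by a high power of $\prod\|x\|^2$ gives a polynomial in Gaussian variables. The multiplier is independent of $(F,G)$.

**Lemma 3.1 (Reweighting).** *Let $W_1,\dots,W_r$ be polynomials in $\Theta$, strictly positive on $\mathcal V$. There are an independent angular vector $\Theta'$, polynomials $\rho,\sigma_1,\sigma_2,\dots$ in $(\Theta,\Theta')$, finite in number, and constants $\lambda_j>0$ such that*
$$\rho^2+\sum_l\sigma_l^2=1,\qquad \mathbb E[\rho^{2j}\mid\Theta]=\lambda_jW_j(\Theta)\quad(1\le j\le r).$$

With fresh standard Gaussians $N_l$, put
$$G'=\rho G+\sum_l\sigma_lN_l .\tag{2}$$
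Then $G'$ is standard normal and independent of $(\Theta,\Theta')$. Mehler's formula gives
$$\mathbb E[\mathrm{He}_k(G)\mid G',\Theta,\Theta']=\rho^k\,\mathrm{He}_k(G').\tag{3}$$
Substituting $G'$ for $G$ therefore weights order $2j$ by $W_j$. It does not raise the degree in the index.

### 3.2 Hiding the Index: A Perturbation of Either Sign

For $\theta\in[-1,1]$ let $P_\theta(g,s)=s^d+\theta g^{d-1}s+g^d$. Expanding the last term verifies that
$$P_\theta=\tfrac{d-1}{d}s^d+\tfrac1dg^d+(1+\theta)g^{d-1}s+\tfrac1d(g-s)^2\sum_{i=0}^{d-2}(i+1)g^is^{d-2-i}.\tag{4}$$
In particular, $P_\theta>0$ when $g,s\ge0$ are not both zero.

Take independent variables
$$\theta\sim U[-1,1],\quad u-1\sim\mathrm{Beta}(d+1,d+1),\quad v\sim U[0,1],\quad S\sim\chi^2_{2b}.$$
The first three come from an angular vector, and $S$ is a sum of squared Gaussians. Define
$$V(t)=v\,S^mP_\theta(ut^2,S).$$
By (4) and (A2), $V(t)$ is a sum of squares of polynomials, each of degree at most $d$ in $t$.

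**Lemma 3.2 (Either sign).** *Let $d\ge3$. For suitable positive integers $m,b$, there are an angular vector $\omega$, a variable $\widetilde V$ that is a sum of squares of polynomials in $\omega$ and independent Gaussians, and strictly positive polynomials $W_j^\pm(\omega)$ such that*
$$\mathbb E\big[(2\pm\theta)\,\mathrm{He}_{2j}(G)\,e^{i\xi V(G)}\big]=\pm\, i\xi\;\mathbb E\big[W_j^\pm(\omega)\,e^{i\xi\widetilde V}\big]\tag{5}$$
*for all real $\xi$ and $1\le j\le d-1$.*

### 3.3 Hiding the Index: The Link

Take $(\omega,\widetilde V)$ independent of $(\theta,u,v,S,G)$, and let $\Theta$ collect all angular vectors so far. Apply Lemma 3.1 to
$$W_j=(2+\theta)W_j^-(\omega)+(2-\theta)W_j^+(\omega),\qquad 1\le j\le d-1,\tag{6}$$
and form $G'$ by (2). Write $V(G')+\widetilde V=\sum_iF_i^2$, with each $F_i$ a polynomial of degree at most $d$ in $G$. Set $F=\sum_iN_i'F_i$, with fresh standard Gaussians $N_i'$.

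Clearing denominators by (A3) gives a polynomial $f_d(X,G)$. Here $X$ lists all the underlying Gaussian variables other than $G$.

## 4 Theoretical Properties

### 4.1 Order and Identification

**Theorem 4.1 (Sharp Stein order).** *Let $d\ge1$.*

1. *Under Assumption 2.1, the probe $T(y)=y^2$ has $c_{2d}(T)=(2d)!\,\mathbb Ea_d(X)^2>0$. Hence $k^*\le2d$.*
2. *With standard Gaussian $X$, the polynomial $f_d$ has index degree $d$ and $k^*=2d$, for every noise law of finite variance.*

Thus the order-two encoder identifies all links of index degree $d$ if and only if $d=1$. For larger $d$, no enlargement of the probe dictionary can replace the non-degeneracy hypothesis of Zhang et al., and neither can any order below $2d$.

### 4.2 A Lower Bound for Encoders That Use Both Modalities

Let $\mathcal F_d(C)$ be the class of models satisfying Assumption 2.1 with
$$\mathbb Ea_d(X)^2\ge1/C,\qquad \mathbb EY^{16}\le C.$$
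A statistical query algorithm (Kearns, 1998) adaptively chooses functions $\phi(Y,X,Z)\in[-1,1]$. An oracle returns each mean within a tolerance $\tau$, and $\tau^{-2}$ is the effective sample size. Queries may depend on $X$ arbitrarily.

**Theorem 4.2 (Sample size lower bound).** *For each $d\ge2$ there are $c,C>0$, depending only on $d$, with the following property. Let $q\ge C$, $p=(d+1)q$, $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$. Consider an algorithm making at most $M$ queries of tolerance $\tau$, where $q\le M\le e^{cq}$.*

*Suppose that it returns a unit vector with $|\widehat\gamma^\top\beta|\ge1/2$ with probability at least $2/3$, for every valid oracle and every such model in $\mathcal F_d(C)$ whose link is a polynomial of total degree at most $C$. Then*
$$\tau^{-2}\ge c\,(q/\log M)^d .$$

The proof also gives a reduction that is not restricted to statistical queries. Up to vanishing total variation, $o(q^{d+1})$ observations from our randomly drawn link can be simulated efficiently from one fixed single-index model of generative exponent $2d$.

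### 4.3 Consistency of the Order-$2d$ Encoder

Let $K(z)$ be the matrix obtained by contracting $\mathcal H_{2d}(z)$ with $d-1$ copies of $I_q$. It equals $\nabla^2\Delta^{d-1}\varphi/\varphi$, a combination of $zz^\top$ and $I_q$ with coefficients polynomial in $\|z\|^2$. Let $\widehat\gamma$ be a top unit eigenvector of
$$\widehat K=\frac1n\sum_{i=1}^nY_i^2K(Z_i).$$

**Proposition 4.1 (Matching estimator).** *For $d,q\ge2$ and $n\ge q^d$, uniformly over $\mathcal F_d(C)$,*
$$\mathbb E\min_{l=\pm1}\|\widehat\gamma-l\beta\|\le C'(\log q)\sqrt{q^d/n},$$
*where $C'$ depends only on $d$ and $C$.*

This bound does not involve $p$. Once $Z$ is standardized, the estimator makes no further use of $X$.

## 5 Significance Statement

For polynomial links, a nuisance modality raises the worst-case Stein order from two to $2d$. It also raises the worst-case sample exponent from one to $d$, with the lower bound holding for statistical query algorithms. The square probe already in the dictionary of Zhang et al. attains both limits when used at order $2d$.

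These are worst-case results, and they do not suggest that exact cancellation occurs in any particular cohort. We do not treat sparse indices or the estimation of $(A,\Sigma)$. For $d\ge3$, we give no explicit bound on the total degree or the number of variables of $f_d$.

# Supplementary Materials

## A Proofs for the Stein Order

### A.1 Proof of Lemma 3.1

Integrals over spheres are against the uniform probability measure.

**Step 1: sums of powers.** Let $\mathcal A$ be the ring of polynomial functions on $\mathcal V$. We show that every strictly positive element of $\mathcal A$ is a finite sum of $2j$-th powers. Results of this type are known (Berr and Wörmann, 2001).

We use the representation theorem of Krivine (1964); see Marshall (2008, Section 5.4). Suppose $\mathcal P\subset\mathcal A$ contains the nonnegative constants and is closed under sums and products. Suppose also that for every $a\in\mathcal A$, some positive integer $n$ has $n\pm a\in\mathcal P$. The theorem says that $\mathcal P$ then contains every element that is positive under all ring homomorphisms $\mathcal A\to\mathbb R$. By (A1), these homomorphisms are the evaluations at points of $\mathcal V$.

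Let $\mathcal P$ consist of the sums of $2j$-th powers. Only the last hypothesis needs checking. The elements satisfying it form a subring, since
$$2(nn'\pm aa')=(n+a)(n'\pm a')+(n-a)(n'\mp a').$$
As $\|x\|$ is constant on $\mathcal V$, rotation invariance gives
$$\int(1\pm y_i)(1+y^\top x)^{2j}\,dy=c\pm c'x_i,\qquad c'>0 .$$
By Carathéodory's theorem the integral belongs to $\mathcal P$. The subring therefore contains every coordinate and equals $\mathcal A$.

**Step 2: a common integral representation.** Choose $\delta>0$ below all the minima of the $W_j$, and write $W_j-\delta=\sum_{i\in I_j}h_i^{2j}$ with disjoint index sets $I_j$. For large $C$, the function $C^2-\sum_ih_i^2$ is a sum of squares. Append the polynomials being squared to the list $(h_i)$ and divide by $C$. This gives a polynomial map $\Psi$ from $\mathcal V$ to the unit sphere of some $\mathbb R^N$, $N\ge2$, with
$$W_j=\delta\|\Psi\|^{2j}+C^{2j}\sum_{i\in I_j}\Psi_i^{2j}.$$
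This is the integral of $(y^\top\Psi)^{2j}$ against a positive multiple of the uniform measure plus finitely many atoms.

Replace the atoms by narrow continuous bumps. The resulting error in the moments of degree $2j$ is arbitrarily small. By finite dimensionality, it can be removed by adding a uniformly small polynomial to the density. Hence
$$W_j=\int\alpha_j(y)(y^\top\Psi)^{2j}\,dy$$
with $\alpha_j$ continuous and strictly positive. Put $\alpha_0=1$.

**Step 3: one law for all orders.** For large $L$, the matrix $(L^{-(i-j)^2})_{0\le i,j\le r}$ is close to the identity. So the equations
$$\sum_{i=0}^r L^{-(i-j)^2}z_i(y)=\alpha_j(y),\qquad 0\le j\le r,$$
have continuous, strictly positive solutions. Draw $y$ uniformly, and set $\eta_0=L^iy$ with probability $z_i(y)L^{-i^2}$. The equation for $j=0$ says that these probabilities sum to one. The others give, at each point of $\mathcal V$,
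$$\mathbb E(\eta_0^\top\Psi)^{2j}=L^{j^2}W_j .\tag{7}$$

**Step 4: a polynomial curve with the same moments.** Realize $\eta_0$ as a bounded function on $[0,1]$. Let $\chi$ list the monomials of degrees $1,\dots,2r$ on $\mathbb R^N$. The map $\Phi(\eta)=\int_0^1\chi(\eta(s))\,ds$ is continuously differentiable on $L^{2r}([0,1];\mathbb R^N)$.

Its derivative at $\eta_0$ is onto. Otherwise some nonzero combination of these monomials would have zero gradient on the support of $\eta_0$, which consists of $r+1$ concentric spheres. On each line through the origin, its derivative would have $2r+2$ zeros and degree below $2r$. The combination would then vanish identically, a contradiction.

Polynomial curves are dense, so the derivative is bijective on some finite-dimensional space of polynomial curves. By the implicit function theorem, any polynomial curve close enough to $\eta_0$ has a correction in that space restoring the value $\Phi(\eta_0)$. We obtain a polynomial curve $\eta$ such that (7) holds with $\eta(U)$ in place of $\eta_0$, where $U\sim U[0,1]$.

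Obtain $U$ from a new angular vector $\Theta'$. Put $\rho=c\,\eta(U)^\top\Psi(\Theta)$, with $c>0$ small enough that $|\rho|<1$. Step 1, applied to $(\Theta,\Theta')$, writes $1-\rho^2$ as $\sum_l\sigma_l^2$. ∎

### A.2 Proof of Lemma 3.2

We first obtain (5) with a weight that may change sign, and then make the weight positive.

**Step 1: a signed weight.** Fix $\theta,v,S$, and let $h(u)$ be the mean of $e^{i\xi V(G)}$ over $G$. The heat equation for $\sqrt u\,G$ gives
$$\mathbb E_G[\mathrm{He}_{2j}(G)e^{i\xi V(G)}]=(2u)^jh^{(j)}(u).$$
Differentiation under expectations is justified here and below because all derivatives have polynomial growth.

The density $\pi$ of $u$ is a polynomial on $[1,2]$ vanishing to order $d$ at both ends. Put $r_j=(-\partial_u)^{j-1}[(2u)^j\pi]$. For every smooth $h$, integration by parts gives
$$\int_1^2\pi(u)(2u)^jh^{(j)}(u)\,du=\int_1^2r_j(u)h'(u)\,du .$$
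Taking $h=u^{d-1}$ and using $j\le d-1$ shows that
$$\int_1^2r_j(u)u^{d-2}\,du>0.\tag{8}$$
The left side of (5) now equals $i\xi\int_1^2r_j(u)\,\mathbb E[(2\pm\theta)\,\partial_uV\,e^{i\xi V}\mid u]\,du$.

The variables $R=G^2+S\sim\chi^2_{2b+1}$ and $B=G^2/R\sim\mathrm{Beta}(\frac12,b)$ are independent. Put
$$Q=P_\theta(uB,1-B),\qquad \kappa=v(1-B)^mQ .$$
Then $V(G)=R^{m+d}\kappa$, and
$$\partial_uV=R^{m+d}\,vB^{d-1}(1-B)^m\,\big[(d-1)\theta u^{d-2}(1-B)+du^{d-1}B\big].$$

We absorb the factor before the bracket into the distributions. Set $\ell=b+m$. Let $\omega$ be an angular vector generating coordinates, again called $(\theta,u,v,B)$, with density
$$\mu\propto v\,B^{d-3/2}(1-B)^{\ell-1}\quad\text{on}\quad\Omega=[-1,1]\times[1,2]\times[0,1]^2 .$$
Let $\widetilde R\sim\chi^2_{2\ell+2d+1}$ be independent, and put $\widetilde V=\widetilde R^{m+d}\kappa$. This is a sum of squares by (4) and (A2). Up to a positive constant factor, (5) holds with the weight
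$$w=\pm(2\pm\theta)\,r_j(u)\big[(d-1)\theta u^{d-2}(1-B)+du^{d-1}B\big].$$
This polynomial does not depend on $b$. By (8), the average $\bar w$ of $w|_{B=0}$ over $(\theta,u)$ is positive for both signs.

**Step 2: corrections that preserve the identity.** Let $\mathcal X$ be a polynomial vector field tangent to every face of $\Omega$, with $\mathcal X\kappa=0$. Then $\operatorname{div}_\mu\mathcal X=\mu^{-1}\operatorname{div}(\mu\mathcal X)$ is a polynomial. By the divergence theorem,
$$\int_\Omega(\operatorname{div}_\mu\mathcal X)\,g(\kappa)\,\mu=0$$
for every smooth $g$. We may therefore add $\operatorname{div}_\mu\mathcal X$ to $w$.

Since $Q>0$ on $\Omega$, we can fix $m$ so that
$$H=mQ-(1-B)\partial_BQ>0\quad\text{on }\Omega .$$
We have $\partial_B\log\kappa=-H/((1-B)Q)$. As $d\ge3$, both $\partial_\theta Q$ and $\partial_uQ$ are divisible by $B^2$, and $H|_{B=0}=m+d$.

The polynomial $g_0=(\bar w-w|_{B=0})/(m+d)$ has average zero. Let $\bar g_0(u)$ be its average over $\theta$, and define
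$$\phi_1=\int_{-1}^\theta(g_0-\bar g_0)\,d\theta',\qquad \phi_2=\int_1^u\bar g_0\,du'.$$
Then $\partial_\theta\phi_1+\partial_u\phi_2=g_0$. Also $\phi_1=0$ at $\theta=\pm1$, and $\phi_2=0$ at $u=1,2$. Each of the following fields is thus tangent to the faces and annihilates $\kappa$:
$$\begin{aligned}
\mathcal X_1&=\phi_1\,[H\partial_\theta+(1-B)(\partial_\theta Q)\partial_B],\\
\mathcal X_2&=\phi_2\,[H\partial_u+(1-B)(\partial_uQ)\partial_B],\\
\mathcal X_3&=-B^2(1-v^\ell)\,[(1-B)Q\,\partial_B+Hv\,\partial_v].
\end{aligned}$$

**Step 3: positivity.** We use
$$\operatorname{div}_\mu(g\,\partial_B)=\partial_Bg+\frac{(d-\frac32)g}{B}-\frac{(\ell-1)g}{1-B},\qquad \operatorname{div}_\mu(g\,\partial_v)=\frac{\partial_v(vg)}{v}.$$
Uniformly on $\Omega$, with constants independent of $\ell$, these give
$$w+\operatorname{div}_\mu(\mathcal X_1+\mathcal X_2)=\bar w+O(B)+O(\ell B^2),$$
$$\operatorname{div}_\mu\mathcal X_3=\ell B^2\big[(1-v^\ell)Q+v^\ell H\big]+O(B).$$
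The last bracket is at least $\min_\Omega\min(Q,H)>0$. So there are $C_0,C_1$, independent of $\ell$, with
$$w+\operatorname{div}_\mu(\mathcal X_1+\mathcal X_2+C_0\mathcal X_3)\ \ge\ \bar w-C_1B+\ell B^2\ \ge\ \bar w-\frac{C_1^2}{4\ell}.$$
For large $b$, this is positive for all of the finitely many choices of $j$ and sign. The left side, multiplied by the positive constant from Step 1, is the required $W_j^\pm$. ∎

### A.3 Proof of Theorem 4.1

Given $(X,\varepsilon)$, the variable $Y^2$ is a polynomial in $G$ of degree at most $2d$, with coefficient $a_d(X)^2$ on $G^{2d}$. Hermite orthogonality proves part 1.

For part 2, the case $d=1$ follows from the symmetry $(X_0,G)\mapsto(-X_0,-G)$.

For $d=2$, put $D=G^2-X_1^2-X_2^2-X_3^2$. Gaussian integration gives
$$\mathbb E[\mathrm{He}_2(G)e^{i\xi D/2}]=i\xi(1-i\xi)^{-3/2}(1+i\xi)^{-3/2}=i\xi(1+\xi^2)^{-3/2}.$$
The real part vanishes, so $\mathbb E[\mathrm{He}_2(G)\mid |D|]=0$. Odd orders vanish because $D$ is even in $G$. The law of $Y$ given $(G,D)$ depends only on $|D|$, so $k^*\ge4$.

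For $d\ge3$, put $D=V(G')+\widetilde V$ and $\Lambda_j^\pm=\mathbb E[W_j^\pm e^{i\xi\widetilde V}]$. By (3), Lemma 3.1, (6) and (5), for $1\le j\le d-1$,
$$\begin{aligned}
\mathbb E[\mathrm{He}_{2j}(G)e^{i\xi D}]
&=\lambda_j\,\mathbb E[W_j\,\mathrm{He}_{2j}(G')e^{i\xi D}]\\
&=\lambda_j\,\big(i\xi\Lambda_j^+\Lambda_j^--i\xi\Lambda_j^-\Lambda_j^+\big)=0 .
\end{aligned}$$
Odd orders vanish by (3), because $D$ is even in $G'$. Fourier uniqueness gives $\mathbb E[\mathrm{He}_k(G)\mid D]=0$ for $1\le k<2d$.

Given $(G,D)$, the variable $F$ is $N(0,D)$. The multiplier in (A3) and the noise are independent of $(G,D,F)$. Hence $\mathbb E[\mathrm{He}_k(G)\mid Y]=0$ for $1\le k<2d$.

Finally, the coefficient of $G^{2d}$ in $\sum_iF_i^2$ is $vS^mu^d\rho^{2d}$, which is not almost surely zero. So $f_d$ has index degree exactly $d$, and part 1 gives $k^*=2d$. ∎

## B Proof of Theorem 4.2

Constants in this section depend only on $d$.

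**Step 1: a random link.** Let $f_d$ have $p_0$ nuisance variables and total degree $D_0$. Split $x$ into blocks $x_1,\dots,x_{d+1}\in\mathbb R^q$, and put
$$\psi(x)=\bigotimes_{l=1}^{d+1}\frac{x_lx_l^\top}{\|x_l\|^2},\qquad w(x)=\prod_{l=1}^{d+1}\Big(\frac{\|x_l\|^2}{q}\Big)^{D_0}.$$
Regard $\psi(x)$ as a unit vector. Let $\Gamma$ be a matrix with $p_0$ rows and independent standard Gaussian entries. The link
$$w(x)\,f_d(\Gamma\psi(x),t)$$
is a polynomial of total degree at most $2(d+1)D_0+d$.

Let $P_{\Gamma,\beta}$ be the resulting law of $(Y,X,Z)$. Define $\bar P_\beta$ by replacing $\Gamma\psi(X)$ with an independent $\zeta\sim N(0,I_{p_0})$. Define $P_0$ by also replacing $\beta^\top Z$ with an independent standard normal.

For large $C$, the model belongs to $\mathcal F_d(C)$ with probability at least $0.98$ over $\Gamma$. To see this, note that $\Gamma\psi(x)$ is standard Gaussian for each $x$. Thus $\mathbb E_\Gamma\mathbb E Y^{16}$ is bounded, and Markov's inequality gives the moment condition. Next let $a$ be the leading coefficient of $f_d$, and choose $c_0>0$ with $\Pr(|a(\zeta)|<c_0)\le1/200$. With probability at least $0.99$ over $\Gamma$, we have $\Pr_X(|a(\Gamma\psi(X))|<c_0)\le1/2$. Since $w(X)$ is independent of $\psi(X)$ and $\mathbb Ew^2\ge1$, the signal condition follows.

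**Step 2: the nuisance is uninformative.** We claim that
$$\mathrm{TV}\big(\mathbb E_\Gamma P_{\Gamma,\beta}^{\otimes n},\ \bar P_\beta^{\otimes n}\big)\le C_2\,nq^{-d-1}.\tag{9}$$
Given $X_1,\dots,X_n$, the rows of $(\Gamma\psi(X_i))_{i\le n}$ are independent $N(0,R)$ vectors. Here $R$ is the Gram matrix of the $\psi(X_i)$. Its diagonal entries are one. For $i\ne j$,
$$\mathbb ER_{ij}^2=\Big(\frac{3}{q(q+2)}\Big)^{d+1}.$$
We have $\mathrm{TV}(N(0,R),N(0,I))\le2\|R-I\|_F$. This follows from Pinsker's inequality when the norm is at most $1/2$, and is trivial otherwise. Summing over rows and averaging proves (9).

A sample from $\bar P_\beta$ is obtained from $(f_d(\zeta,\beta^\top Z),Z)$ by drawing $X$ and $\varepsilon$ independently. This proves the reduction stated after the theorem.

**Step 3: one query reveals few directions.** This step adapts the correlation method of Diakonikolas et al. (2017) and Damian et al. (2024). Set
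$$\delta^2=(4d+8)\log M/q .$$
For small $c$, we have $q^{-1/2}\le\delta\le1/2$. Fix a query $\phi$, and let $\mathcal B$ be the set of unit $\beta$ with $\bar P_\beta\phi-P_0\phi>2\delta^d$. We show that its uniform measure satisfies $|\mathcal B|\le C_3M^{-2}$. Assume $|\mathcal B|>0$.

Put $h_k=\mathrm{He}_k/\sqrt{k!}$ and $g_k=\mathbb E[h_k(G)\mid Y,X]$ under $\bar P_\beta$. These functions do not depend on $\beta$ and have $L^2$ norm at most one. Theorem 4.1, with zero noise, gives $g_k=0$ for $1\le k<2d$. Consider
$$L=1+\sum_{k\ge2d}g_k(Y,X)\;\mathbb E_\beta[h_k(\beta^\top Z)\mid\beta\in\mathcal B].$$
The terms are orthogonal in $L^2(P_0)$. With $s=|\beta^\top\beta'|$ for independent uniform directions,
$$\|L-1\|^2\le\mathbb E\Big[\frac{s^{2d}}{1-s}\,\Big|\,\beta,\beta'\in\mathcal B\Big]\le2\delta^{2d}+\frac{C_4}{|\mathcal B|}e^{-q\delta^2/4}.$$
The last step uses Cauchy–Schwarz, the bound $\Pr(s>\delta)\le2e^{-q\delta^2/2}$, and the boundedness of $\mathbb E(1-s)^{-2}$ for $q\ge8$.

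The function $L$ is the density of $\mathbb E[\bar P_\beta\mid\beta\in\mathcal B]$ with respect to $P_0$. Indeed, the Hermite generating function shows that the two measures agree on $g(y,x)e^{ia^\top z}$ for all bounded $g$ and all $a\in\mathbb R^q$. Cauchy–Schwarz then gives $4\delta^{2d}\le\|L-1\|^2$. Therefore
$$|\mathcal B|\le C_4\,\delta^{-2d}e^{-q\delta^2/4}\le C_4\,q^dM^{-d-2}\le C_4M^{-2}.$$
The same bound applies to $-\phi$.

**Step 4: the oracle.** Suppose $\tau\ge4\delta^d$. Fix the algorithm's random seed, and answer each query $\phi$ by $P_0\phi$. The resulting queries $\phi_1,\dots,\phi_M$ and output $\widehat\gamma_0$ do not depend on $(\Gamma,\beta)$.

Draw $\beta$ uniformly. By Step 3 and concentration on the sphere, with probability $1-o(1)$,
$$|\widehat\gamma_0^\top\beta|<\tfrac12,\qquad \max_i|\bar P_\beta\phi_i-P_0\phi_i|\le2\delta^d .$$

Now fix $\beta$. Call $\Gamma$ bad if $\max_i|P_{\Gamma,\beta}\phi_i-\bar P_\beta\phi_i|>2\delta^d$. Take $n=\lfloor q^{d+1}/(100C_2)\rfloor$. Let $\mathcal E$ be the event that, in $n$ observations, each empirical mean of $\phi_i$ is within $\delta^d$ of $\bar P_\beta\phi_i$. Hoeffding's inequality gives
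$$\bar P_\beta^{\otimes n}(\mathcal E)\ge1-2Me^{-n\delta^{2d}/2},\qquad P_{\Gamma,\beta}^{\otimes n}(\mathcal E)\le e^{-n\delta^{2d}/2}\quad\text{for bad }\Gamma .$$
By (9), $\Gamma$ is bad with probability at most $0.01+(2M+1)e^{-n\delta^{2d}/2}$. Since $n\delta^{2d}\ge nq^{-d}\gtrsim q$, this is at most $0.02$ for small $c$ and large $q$.

With probability at least $0.9$ over $(\Gamma,\beta)$, the model is therefore in the class, every answer is valid, and the output fails. Averaging over seeds yields one model in the class on which the last two events hold with probability at least $0.9$. Use the oracle that returns $P_0\phi$ when this is valid and the true mean otherwise. This contradicts the assumed success probability.

Thus $\tau<4\delta^d$, which proves the theorem. ∎

## C Proof of Proposition 4.1

By Theorem 4.1, $\mathbb E\widehat K=(2d)!\,\mathbb Ea_d(X)^2\,\beta\beta^\top$.

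For unit vectors $a$ and $b$, the variable $a^\top K(Z)b$ is the contraction of $\mathcal H_{2d}(Z)$ with a tensor of squared norm $q^{d-1}$. Its second moment is therefore at most $(2d)!\,q^{d-1}$. Gaussian hypercontractivity and Hölder's inequality give
$$\|\mathbb E[Y^4K(Z)^2]\|\lesssim q^d,\qquad \mathbb E\|Y^2K(Z)\|_F^4\lesssim q^{2d+2}.$$

For independent centered symmetric $q\times q$ matrices $S_i$, Theorem I of Tropp (2015) gives
$$\mathbb E\Big\|\sum_iS_i\Big\|\lesssim\Big(\log q\,\Big\|\sum_i\mathbb ES_i^2\Big\|\Big)^{1/2}+\log q\,\Big(\mathbb E\max_i\|S_i\|^2\Big)^{1/2}.$$
Bounding the maximum through fourth moments yields
$$\mathbb E\|\widehat K-\mathbb E\widehat K\|\lesssim\sqrt{\frac{q^d\log q}{n}}+\frac{q^{(d+1)/2}\log q}{n^{3/4}}\lesssim(\log q)\sqrt{\frac{q^d}{n}},$$
since $n\ge q^2$. The eigengap of $\mathbb E\widehat K$ is at least $(2d)!/C$, so the Davis–Kahan inequality completes the proof. ∎
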